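# Penalized Langevin dynamics with a random anchor: the exponent 3/2 is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karagulyan and Dalalyan proved that Langevin dynamics with a vanishing quadratic penalty approaches a log-concave target at the Wasserstein rate $t^{-1/2}$, up to a logarithm. We ask how much is gained if one may also move the centre of the penalty, raise the temperature or add independent noise, all without looking at the target or at the trajectory. We work in continuous time, with centred log-concave targets on $\mathbb R^p$ whose covariance is at most the identity. For every such scheme, the worst-case error at time $t$ is at least $c\sqrt p\,t^{-3/2}$ when $1\le t\le cp^{1/5}$. Conversely, a penalty tuned to the horizon $t\ge e$ and centred at a Gaussian random point has error at most $C\sqrt p\,t^{-3/2}\log^{5/2}t$. This upper bound uses the recently proved Kannan–Lovász–Simonovits inequality. It follows that, for large $p$, the best such scheme reaches total variation $1/10$ in a time between $cp^{1/5}$ and $Cp^{1/5}\log p$.

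## 1 Introduction

Langevin dynamics forgets its starting point exponentially fast when the potential is strongly convex. For a merely convex potential, a common remedy is to add a small quadratic penalty. The penalty restores contraction but biases the target, and the rate of convergence results from balancing these two effects. This paper determines how favourable the balance can be made.

We consider densities $\pi\propto e^{-f}$ on $\mathbb R^p$, where $f$ is convex and has a Lipschitz gradient. Karagulyan and Dalalyan (2020) introduced the penalized Langevin dynamics

$$dL_t=-\big(\nabla f(L_t)+\alpha(t)L_t\big)\,dt+\sqrt2\,dB_t,\qquad L_0=0, \tag{PLD}$$

where $B$ is a standard Brownian motion. With $\mu_2=\int\|x\|^2d\pi$ and $\alpha(t)=1/(2t+2\mu_2)$, they showed that the law $\nu_t$ of $L_t$ satisfies

$$W_2(\nu_t,\pi)\le\frac{10\mu_2\{1+\log(1+t/\mu_2)\}}{\sqrt{\mu_2+t}}. \tag{1}$$

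They also showed that no schedule makes their general upper bound decay faster than $t^{-1/2}$. That argument concerns the bound rather than the process. It also leaves aside several variations mentioned in their paper: another centre for the penalty, another temperature, and Lévy noise.

To treat such variations together, we study the *controlled Langevin dynamics*

$$L_t=U_t-\int_0^t\big(\nabla f(L_s)+\alpha(s)L_s\big)\,ds+\sqrt2\,B_t. \tag{CLD}$$

A *control* is a possibly random pair $(\alpha,U)$, independent of $B$. Here $\alpha\ge0$ is locally integrable and $U$ is an $\mathbb R^p$-valued path that is right-continuous with left limits. The same control must be used for all targets. Controls include:

- any initial law, through $U_0$;
- a penalty centred at a moving or random point $c_t$, called the *anchor*, through $dU_t=\alpha(t)c_t\,dt$;
- any temperature schedule $\tau(t)\ge1$, through an additional Brownian motion;
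- any additional independent noise, such as a Lévy process.

Let $\mathcal P_p$ be the class of targets as above with barycentre $0$ and covariance at most $I_p$. Our main result is that every control has worst-case error at least of order $\sqrt p\,t^{-3/2}$ on $\mathcal P_p$, for $1\le t\le cp^{1/5}$. We then show that a single Gaussian anchor attains this rate up to a power of $\log t$. The optimal exponent is therefore three times the one in (1).

Section 2 states the lower bound and Section 3 the upper bound. Section 4 discusses earlier work, and Section 5 concludes. Section 6 proves the lower bound from two lemmas. The remaining proofs are in the appendix.

We end with notation. The law of the solution of (CLD) at time $t$ is $\nu_t$. We write $W_1,W_2$ for the Wasserstein distances, $\mathrm{TV}$ for the total variation distance and $a_+=\max(a,0)$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Hilbert–Schmidt norm for matrices and tensors, while $\|\cdot\|_{\rm op}$ is the operator norm. The letters $c,C$ denote positive universal constants.

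## 2 Lower bound for controlled Langevin dynamics

The schedule in the next result need not be monotone or bounded, and no moment condition is imposed on $U$.

**Theorem 1.** *There are universal constants $c,M>0$ with the following property. For every $p$ and $T$ with $1\le T\le cp^{1/5}$, there are four targets in $\mathcal P_p$ whose potentials have $M$-Lipschitz gradients and which satisfy the following. For every control and every $t\in[0,T]$, at least one of the four has*

$$W_2(\nu_t,\pi)\ge W_1(\nu_t,\pi)\ge c\sqrt p\;T^{-3/2}\qquad\text{and}\qquad \mathrm{TV}(\nu_t,\pi)\ge\tfrac15 .$$

The four targets depend only on $p$ and $T$. The control may therefore be designed with full knowledge of the list, provided it is not told which member it is facing.

Here is an informal explanation of the exponent. Under a constant penalty $\alpha$, a Gaussian coordinate of curvature $\lambda$ has stationary variance $1/(\lambda+\alpha)$ instead of $1/\lambda$. A time-independent random force of variance $\alpha$ raises this variance to

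$$\frac1{\lambda+\alpha}+\frac{\alpha}{(\lambda+\alpha)^2}=\frac1\lambda-\frac{\alpha^2}{\lambda(\lambda+\alpha)^2}.$$

The first-order error disappears for every $\lambda$ at once. The core of our proof is that no forcing removes the second-order error for both $\lambda=1$ and $\lambda=2$.

Our targets have $p-1$ nearly Gaussian coordinates and one slow coordinate. A soft wall converts a relative error $\delta$ in the norm of the Gaussian block, sustained for a time $T$, into a displacement $\delta\sqrt{pT}$ of the slow coordinate. A penalty that contracts within time $T$ has size at least $1/T$. This gives $\delta\approx T^{-2}$, hence the error $\sqrt p\,T^{-3/2}$.

Without forcing, $\delta$ is of order $1/T$. The same proof then gives the following by-product, which shows that the improvement in the next section requires a change to (PLD).

**Proposition 1.** *If only controls with $U\equiv0$ are allowed, Theorem 1 holds for $1\le T\le cp^{1/3}$, with $c\sqrt{p/T}$ in place of $c\sqrt p\,T^{-3/2}$.*

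## 3 The matching upper bound: a random anchor

Fix $\alpha>0$, draw $G\sim\mathcal N(0,I_p)$ independently of $B$, and centre the penalty at $G/\sqrt\alpha$:

$$dL_t=-\Big(\nabla f(L_t)+\alpha\big(L_t-G/\sqrt\alpha\big)\Big)dt+\sqrt2\,dB_t,\qquad L_0=0. \tag{RLD}$$

This is (CLD) with $U_t=t\sqrt\alpha\,G$.

The analysis uses the Kannan–Lovász–Simonovits inequality, proved in 2026; see Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026). It provides a universal $\Psi\ge1$ such that

$$\operatorname{Var}_\mu(\phi)\le\Psi\,\|\operatorname{Cov}(\mu)\|_{\rm op}\int\|\nabla\phi\|^2d\mu \tag{KLS}$$

for every log-concave probability measure $\mu$ on $\mathbb R^p$ and every locally Lipschitz $\phi$. A reader who prefers the earlier result of Klartag (2023) may take $\Psi=C\log p$ in (2) below, and loses only powers of $\log p$. Theorem 1 does not use (KLS).

**Theorem 2.** *Let $f$ be convex with Lipschitz gradient. Suppose that $\pi\propto e^{-f}$ has barycentre $\bar x$ and covariance at most $\sigma^2I_p$. For $0<\alpha\le\sigma^{-2}$ and $t\ge0$, the dynamics (RLD) satisfies*

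$$W_2(\nu_t,\pi)\le\|\bar x\|+\sqrt{\mu_2}\,\Big\{e^{-\alpha t}+14\Psi^2(\alpha\sigma^2)^{3/2}\log\frac e{\alpha\sigma^2}\Big\}. \tag{2}$$

*In particular, if $\bar x=0$ and $t\ge e\sigma^2$, the choice $\alpha=\frac3{2t}\log(t/\sigma^2)$ gives*

$$W_2(\nu_t,\pi)\le C\sqrt{\mu_2}\,\Big(\frac{\sigma^2}t\Big)^{3/2}\log^{5/2}\frac t{\sigma^2}. \tag{3}$$

The proof is in Appendix C. Like (1), these bounds involve neither the dimension nor the Lipschitz constant of $\nabla f$. Unlike (1), the bound (3) requires a centred target and a penalty tuned to the horizon.

On $\mathcal P_p$ we have $\sigma=1$ and $\mu_2\le p$, so (3) matches Theorem 1 up to the factor $\log^{5/2}t$. When $\mu_2$ is of order $p$, the bound (1) improves on the initial error $\sqrt{\mu_2}$ only after a time of order $p$. The bound (3) does so after a constant time.

Switching the penalty off at the right moment shows that the time range in Theorem 1 is also essentially optimal. Let $t_p^*$ be the infimum of the times $t$ at which some control achieves $\mathrm{TV}(\nu_t,\pi)\le1/10$ for all $\pi\in\mathcal P_p$.

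**Proposition 2.** *Let $T\ge e$. Run (RLD) with $\alpha=\frac3{2T}\log T$ on $[0,T]$, and the unpenalized Langevin dynamics on $[T,3T]$. For every $\pi\in\mathcal P_p$,*

$$\mathrm{TV}(\nu_{3T},\pi)\le C\Big(\frac1T+\frac{p\log^5T}{T^5}\Big).$$

*Consequently, $cp^{1/5}\le t_p^*\le Cp^{1/5}\log p$ for all sufficiently large $p$.*

For comparison, Appendix C of Karagulyan and Dalalyan (2020) derives a conditional bound under (KLS) and suggests that it may be the best available to Langevin-based methods. On $\mathcal P_p$, with bounded smoothness, that bound requires a time of order $p$.

## 4 Prior work and outlook

Quadratic penalization is used in the analysis of Langevin algorithms by Dalalyan (2017), and it underlies the Gaussian cooling of Cousins and Vempala (2018) and Kook and Vempala (2025). The best estimates we know for a fixed anchor come from the stability of the thin-shell variance under Gaussian tilts (Kook and Vempala, 2026; see also Brazitikos and Milman, 2026). Combined with the transport inequality for strongly log-concave measures, this stability gives a bias of order $\sqrt{\alpha p}$ for isotropic targets. Theorem 2 reduces the bias by a further factor $\alpha$, up to a logarithm.

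Cones with a slow axis were used by Lee and Vempala (2024) to bound mixing times from below. Gao, Ji and Liu (2026) show that a Gaussian tilt can inflate the covariance of an isotropic measure by a factor of order $p^{2/5}$. The difficulty in Theorem 1 is different, because the forcing is arbitrary and can cancel the leading effect of the penalty. We know of no earlier lower bound that allows for such forcing.

The limit law of (RLD) is the output of one step of the proximal sampler started at the origin (Lee, Shen and Tian, 2021; Chen, Chewi, Salim and Wibisono, 2022). We compare it with the Bayesian identity behind stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The proof borrows four further tools:

- the Stein kernel of Courtade, Fathi and Pananjady (2019);
- an integration by parts from Ledoux, Nourdin and Peccati (2015);
- third-moment estimates of the kind used by Guan (2024);
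- the variance inequality for quadratic forms, a special case of (KLS) proved earlier by Letwin (2026).

To our knowledge, the resulting bias bound of order $\alpha^{3/2}$ is new.

Several questions remain open. We do not know whether the logarithms can be removed, or whether one schedule attains (3) at all times. Theorem 1 does not cover temperatures below one, non-quadratic penalties, kinetic dynamics or controls that observe the trajectory. We make no claim about the cost of discretization.

## 5 Conclusion

On centred log-concave targets with bounded covariance, randomizing the anchor improves the exponent of penalized Langevin dynamics from $1/2$ to $3/2$. Up to time $cp^{1/5}$, no target-independent combination of penalty schedule, anchor, heating and added noise improves it further. The optimal sampling time in this family is $p^{1/5}$, up to a logarithm.

## 6 Proof of Theorem 1

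Put $n=p-1$ and $K=\sqrt T$, and write points as $(u,y)\in\mathbb R\times\mathbb R^n$. For $\lambda\in\{1,2\}$, let $R=R_\lambda=\sqrt{n/\lambda}$ and

$$\mathcal C=\{(u,y):\|y\|\le R+u/K\},\qquad H(z)=\max_{0\le a\le R/2}\big(az-a^2/2\big).$$

Let $\varrho(y)=\|y\|$ if $\|y\|\ge R/2$, and $\varrho(y)=R/4+\|y\|^2/R$ otherwise. Define

$$\begin{aligned}
h(u,y)&=\tfrac12\operatorname{dist}^2\big((u,y),\mathcal C\big)+H\big(R-\varrho(y)-u/K\big),\\
g_\lambda(u,y)&=\sqrt{1+u^2}+\tfrac\lambda2\|y\|^2+h(u,y),\\
\Phi_\lambda(u,y)&=|u|+\big|\|y\|-R_\lambda\big|.
\end{aligned}$$

The function $h$ is the wall. It pushes $u$ upwards when $\|y\|$ deviates from $R$ in either direction. We use two lemmas, proved in Appendix A.

**Lemma 1.**

*(a) The function $g_\lambda$ is convex, and its gradient is $6$-Lipschitz.*

*(b) The function $F=-K\partial_uh$ satisfies $\|\nabla_yh\|\le F$ and $\big|\|y\|-R\big|\le2F+3u_+/K$.*

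*(c) There is a universal $C_0\ge1$ such that, if $X$ has density proportional to $e^{-g_\lambda}$, then $\mathbb E[XX^\top]\preceq C_0^2I_p$ and $\mathbb E\,\Phi_\lambda(X)\le C_0$.*

The second lemma says that no forcing keeps two Gaussian blocks of different curvature at their correct norms.

**Lemma 2.** *Let $T\ge1$ and $t\in[0,T]$. Let $\gamma:[0,t]\to(0,1]$ be continuous and non-decreasing, with $\gamma(t)=1$. Let $z_2:[0,t]\to\mathbb R^n$ be bounded and measurable, and let*

$$z_1(s)=z_2(s)+\int_0^se^{-(s-r)}z_2(r)\,dr. \tag{4}$$

*For $\lambda\in\{1,2\}$, put*

$$w_\lambda(s)=2\int_0^se^{-2\lambda(s-r)}\gamma(r)^2dr,\qquad m_\lambda=\sqrt{\|z_\lambda\|^2+w_\lambda},\qquad\delta_\lambda=\Big|m_\lambda-\frac\gamma{\sqrt\lambda}\Big|.$$

*Then, for a universal $c_0>0$,*

$$\mathcal E:=\sum_{\lambda=1}^2\Big(\int_0^t\delta_\lambda(s)\,ds+\delta_\lambda(t)\Big)\ge\frac{c_0}T.$$

We also need a Gaussian estimate. If $Y\sim\mathcal N(z,vI_n)$ and $m^2=\|z\|^2+nv$, the Gaussian Poincaré inequality gives $m^2-(\mathbb E\|Y\|)^2\le v$. Hence

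$$\mathbb E(\|Y\|-m)^2=2m\,(m-\mathbb E\|Y\|)\le2v. \tag{5}$$

**The four targets.** Let $a_\lambda$ be the mean of $u$ under the density proportional to $e^{-g_\lambda}$. By Lemma 1(c), $|a_\lambda|\le C_0$. For $\epsilon\in\{-1,1\}$, set

$$f_{\lambda,\epsilon}(x_1,y)=g_\lambda(\epsilon x_1+a_\lambda,\,y).$$

These targets are centred, have covariance at most $C_0^2I_p$, and satisfy $\int\Phi_\lambda\,d\pi\le2C_0$. We rescale them at the end.

Drive the four dynamics $L^{\lambda,\epsilon}$ by the same $(\alpha,U,B)$. Fix $t\le T$, and put

$$\gamma(s)=\exp\Big(-\int_s^t\alpha\Big),\qquad\Phi^*=\sum_{\lambda,\epsilon}\Phi_\lambda\big(L_t^{\lambda,\epsilon}\big).$$

We will bound $\Phi^*$ from below. Two solutions with the same forcing differ by an absolutely continuous function, so the computations below hold path by path.

**The linear responses.** Split $U+\sqrt2B=(V',V'')$ into its first coordinate and its last $n$ coordinates. Let $\xi$ and $Y^\lambda$ solve

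$$\xi_s=V'_s-\int_0^s\alpha\,\xi\,dr,\qquad Y_s^\lambda=V''_s-\int_0^s(\lambda+\alpha)Y^\lambda dr.$$

Given the control, $Y_s^\lambda$ is Gaussian. Denote its conditional mean by $Z_s^\lambda$. Its conditional covariance is $\gamma(s)^{-2}w_\lambda(s)I_n\preceq I_n$.

We have $(Z^1-Z^2)'=-(1+\alpha)(Z^1-Z^2)+Z^2$, with zero initial value. Therefore $z_\lambda=\gamma Z^\lambda/\sqrt n$ satisfies (4), and Lemma 2 applies to every realization of the control. Set

$$N=\sum_\lambda\Big(\int_0^t\big|\gamma\|Y^\lambda\|-\sqrt n\,m_\lambda\big|\,ds+\big|\|Y_t^\lambda\|-\sqrt n\,m_\lambda(t)\big|\Big).$$

By (5), $\mathbb EN\le2\sqrt2\,(t+1)\le6T$. The triangle inequality gives

$$\sqrt n\,\mathcal E\le N+\sum_\lambda\Big(\int_0^t\gamma\,\big|\|Y^\lambda\|-R_\lambda\big|\,ds+\big|\|Y_t^\lambda\|-R_\lambda\big|\Big). \tag{6}$$

**The push of the wall.** Write $L_s^{\lambda,\epsilon}=(\epsilon u_s,y_s)$ and $F_s=F(u_s+a_\lambda,y_s)\ge0$, omitting the indices $\lambda,\epsilon$. Define

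$$A_{\lambda,\epsilon}=\frac1K\int_0^t\gamma F_s\,ds,\qquad A=\sum_{\lambda,\epsilon}A_{\lambda,\epsilon}.$$

The derivative of $\sqrt{1+u^2}$ is bounded by one. Variation of constants thus gives, for $s\le t$,

$$\Big|\gamma(s)(u_s-\epsilon\xi_s)-\frac1K\int_0^s\gamma F_r\,dr\Big|\le T. \tag{7}$$

Take $s=t$ and sum over the four targets. The terms $\epsilon\xi_t$ cancel, so

$$A\le\Phi^*+4T. \tag{8}$$

Since $\|\nabla_yh\|\le F$, variation of constants also gives $\gamma(s)\|y_s-Y_s^\lambda\|\le\int_0^se^{-(s-r)}\gamma F_r\,dr$. Consequently,

$$\|y_t-Y_t^\lambda\|\le KA_{\lambda,\epsilon},\qquad\int_0^t\gamma\,\|y_s-Y_s^\lambda\|\,ds\le KA_{\lambda,\epsilon}. \tag{9}$$

For each $s$, one of the two signs satisfies $\epsilon\xi_s\le0$. For that sign, (7) yields $\gamma(s)(u_s+a_\lambda)_+\le A+T+C_0$. Apply Lemma 1(b) to that sign, and bound the resulting nonnegative terms by their sum over both signs:

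$$\gamma\,\big|\|Y_s^\lambda\|-R_\lambda\big|\le\sum_\epsilon\gamma\big(2F_s+\|y_s-Y_s^\lambda\|\big)+\frac{3(A+T+C_0)}K.$$

Integrate in $s$, sum over $\lambda$, and use (9) together with $K=\sqrt T$. This gives

$$\sum_\lambda\int_0^t\gamma\,\big|\|Y^\lambda\|-R_\lambda\big|\,ds\le\sqrt T\,(9A+6T+6C_0).$$

By (9) again, $\sum_\lambda\big|\|Y_t^\lambda\|-R_\lambda\big|\le\Phi^*+\sqrt T A$. Inserting these two bounds and (8) into (6), we obtain

$$\sqrt n\,\mathcal E\le N+\sqrt T\,(11\Phi^*+46T+6C_0). \tag{10}$$

**End of the proof.** With probability at least $0.99$ we have $N\le600T$. On this event, Lemma 2 and (10) give

$$\Phi^*\ge8\ell-CT,\qquad\text{where }\ \ell=\frac{c_0}{88}\sqrt n\;T^{-3/2}.$$

If $T\le cp^{1/5}$ with $c$ small enough, then $4\ell\ge CT$ and $\ell\ge50C_0$. Hence $\mathbb P(\Phi^*\ge4\ell)\ge0.99$, and one of the four targets satisfies $\nu_t(\Phi_\lambda\ge\ell)\ge0.24$.

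For that target $\int\Phi_\lambda\,d\pi\le0.04\,\ell$, so $\pi(\Phi_\lambda\ge\ell)\le0.04$ and $\mathrm{TV}(\nu_t,\pi)\ge1/5$. Since $\Phi_\lambda$ is nonnegative and $\sqrt2$-Lipschitz, we also get $W_1(\nu_t,\pi)\ge0.2\,\ell/\sqrt2$.

It remains to rescale. If $L$ solves (CLD) for $f$, then $C_0^{-1}L_{C_0^2t}$ solves (CLD) for $f(C_0\,\cdot)$, with a rescaled control. This transformation is a bijection on controls. Applying the above with $C_0^2T$ in place of $T$ gives four targets in $\mathcal P_p$, with $M=6C_0^2$. ∎

*Remark.* The potentials can be taken infinitely differentiable. Convolve $g_\lambda$ with a smooth symmetric kernel supported in a ball of radius $\rho$. The gradient changes uniformly by at most $6\rho$, and the potential by at most $3\rho^2$. After recentring, the trajectories on $[0,T]$ converge as $\rho\to0$, uniformly over controls, by monotonicity of the drift. The relevant moments of the targets converge as well.

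# Appendix

## A Proofs of the lemmas used in Theorem 1

### A.1 Proof of Lemma 1

Write $h=h_1+h_2$, where $h_1$ is half the squared distance to $\mathcal C$. Put $F_i=-K\partial_uh_i$. Note that $H'(z)=\min(z_+,R/2)$. Moreover, $\nabla\varrho(y)$ is the projection of $2y/R$ onto the unit ball, so it has norm at most one and is $(2/R)$-Lipschitz.

(a) The function $h_1$ is convex and has a $1$-Lipschitz gradient. Next,

$$\tfrac\lambda2\|y\|^2+h_2=\max_{0\le a\le R/2}\Big\{\tfrac\lambda2\|y\|^2-a\varrho(y)+a(R-u/K)-a^2/2\Big\}.$$

Each function in this maximum is convex, because $2a/R\le1\le\lambda$. Thus $g_\lambda$ is convex.

The gradient $\nabla h_2=-H'(R-\varrho-u/K)\,(1/K,\nabla\varrho)$ is $3$-Lipschitz. The first two terms of $g_\lambda$ together have a $2$-Lipschitz gradient. The total is $6$.

(b) Let $\Pi$ be the projection onto $\mathcal C$. The vector $\nabla h_1(x)=x-\Pi x$ is an outer normal to $\mathcal C$. Its inner product with every recession direction $(K,e)$, $\|e\|\le1$, is therefore nonpositive. This means that $\|\nabla_yh_1\|\le F_1$. Since $\Pi x\in\mathcal C$,

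$$\|y\|-R-u/K\le\|\nabla_yh_1\|-\partial_uh_1/K\le(1+K^{-2})F_1\le2F_1.$$

Hence $(\|y\|-R)_+\le2F_1+u_+/K$.

For the second term, $F_2=H'(R-\varrho-u/K)$, so $\|\nabla_yh_2\|\le F_2$. Considering the cases $\|y\|\ge R/2$ and $\|y\|<R/2$ separately shows that $H'(R-\varrho)\ge\frac12(R-\|y\|)_+$. As $H'$ is non-decreasing and $1$-Lipschitz, we get $(R-\|y\|)_+\le2F_2+2u_+/K$. Adding the bounds for $h_1$ and $h_2$ proves (b).

(c) The set $\mathcal C$ contains $\{0\}\times\{\|y\|\le R\}$, so $h_1\le\Phi_\lambda^2/2$. Since $\varrho(y)\ge\|y\|$ and $H(z)\le z_+^2/2$, we also have $h_2\le\Phi_\lambda^2/2$.

Let $\mu\propto\exp(-\sqrt{1+u^2}-\lambda\|y\|^2/2)$. By (5), $\int\Phi_\lambda^2\,d\mu\le C$. Jensen's inequality then gives $\int e^{-h}d\mu\ge e^{-C}$. Since $h\ge0$, the law of $X$ is bounded above by $e^C\mu$. Both claims follow from the corresponding bounds for the product measure $\mu$. ∎

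### A.2 Proof of Lemma 2

Put $\Delta=\int_0^t(\delta_1+\delta_2)$ and $\Gamma=\gamma^2$. Since $\gamma$ is non-decreasing, $w_\lambda\le\Gamma/\lambda\le1$.

**Truncation.** Let $\bar z_2(s)$ be the projection of $z_2(s)$ onto the ball of radius $\gamma(s)$. Define $\bar z_1$ from $\bar z_2$ by (4). Since $\|z_2\|\le\gamma+\delta_2$, we have

$$\|z_2-\bar z_2\|\le\delta_2,\qquad\int_0^t\|z_1-\bar z_1\|\le2\int_0^t\delta_2,\qquad\|\bar z_1\|,\|\bar z_2\|\le2.$$

Write $\|\bar z_\lambda\|^2=d_\lambda+e_\lambda$, where $d_\lambda=\Gamma/\lambda-w_\lambda$. Then $e_\lambda$ is the difference of the squares of $\sqrt{\|\bar z_\lambda\|^2+w_\lambda}$ and $\gamma/\sqrt\lambda$. These two numbers have sum at most $4$. Therefore $|e_\lambda|\le4(\delta_\lambda+\|z_\lambda-\bar z_\lambda\|)$, and

$$\int_0^t(|e_1|+|e_2|)\le16\Delta. \tag{11}$$

**An energy identity.** Let $D=\bar z_1-\bar z_2$. By (4), $D(0)=0$, $\bar z_2=D'+D$ and $\bar z_1=D'+2D$. Expanding the squares,

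$$4\|\bar z_2\|^2-\|\bar z_1\|^2=3\|D'\|^2+2(\|D\|^2)',\qquad\|\bar z_1\|^2-\|\bar z_2\|^2=(\|D\|^2)'+3\|D\|^2.$$

Integrate the first identity, and solve the second for $\|D\|^2$. For every $s\le t$ we obtain

$$0\le3\int_0^s\|D'\|^2=\int_0^s\Big[\big(4+2e^{-3(s-r)}\big)\|\bar z_2(r)\|^2-\big(1+2e^{-3(s-r)}\big)\|\bar z_1(r)\|^2\Big]dr. \tag{12}$$

Regard $d\Gamma$ as a nonnegative measure with an atom $\Gamma(0)$ at $0$. Integration by parts gives

$$d_\lambda(s)=\frac1\lambda\int_{[0,s]}e^{-2\lambda(s-r)}\,d\Gamma(r).$$

If $d\Gamma$ is a unit mass at $0$, then $d_1(r)=e^{-2r}$ and $d_2(r)=\frac12e^{-4r}$. Their contribution to the right side of (12) is

$$\tfrac12\big(e^{-2s}-e^{-4s}\big)-2\big(e^{-2s}-\tfrac32e^{-3s}+\tfrac12e^{-4s}\big)=-\tfrac32k(s),\qquad k(s):=(e^{-s}-e^{-2s})^2.$$

By linearity and translation invariance, their contribution in general is $-\frac32\int_{[0,s]}k(s-r)\,d\Gamma(r)$. By (11), the contribution of $e_1$ and $e_2$ is at most $96\Delta$. Hence

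$$\int_{[0,s]}k(s-r)\,d\Gamma(r)\le64\Delta\qquad\text{for every }s\le t. \tag{13}$$

**The final time.** Let $\eta=1/300$ and $c_0=\frac{\eta^2}{64}\int_0^\eta k$. If $\Delta\ge c_0/T$ there is nothing to prove, so assume that $\Delta<c_0/T$.

If $t\ge\eta$, integrating (13) over $s\in[0,t]$ gives $\Gamma(t-\eta)\int_0^\eta k\le64T\Delta$. Thus $\gamma(s)\le\eta$ whenever $0\le s\le t-\eta$, a statement that is vacuous if $t<\eta$. In both cases,

$$w_1(t)\le\eta^2+2\eta\le3\eta,\qquad\|z_1(t)-z_2(t)\|\le\int_0^te^{-(t-s)}(\gamma+\delta_2)\,ds\le2\eta+\Delta\le3\eta.$$

It follows that $m_1(t)\le m_2(t)+3\eta+\sqrt{3\eta}=m_2(t)+0.11$. Since $\gamma(t)=1$,

$$\delta_1(t)+\delta_2(t)\ge1-\frac1{\sqrt2}-0.11\ge\frac{c_0}T.\qquad∎$$

## B Proof of Proposition 1

If $U\equiv0$, then $z_1=z_2=0$. Since $\sqrt{w_1}\le\gamma\le1$,

$$\delta_1=\gamma-\sqrt{w_1}\ge\frac{\gamma^2-w_1}2=\frac{w_1'}4.$$

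Therefore $\mathcal E\ge w_1(t)/4+(1-w_1(t))/2\ge1/4$. Inequality (10) now gives $\Phi^*\ge c\sqrt{n/T}-CT$ with probability at least $0.99$. The rest of Section 6 applies without change when $T\le cp^{1/3}$. ∎

## C Proof of Theorem 2

### C.1 Reduction to a bias bound

We first reduce to $\bar x=0$. Let $L'$ solve (RLD) with both its starting point and its anchor shifted by $\bar x$. By convexity of $f$,

$$\tfrac12\big(\|L'-L\|^2\big)'\le-\alpha\|L'-L\|^2+\alpha\|\bar x\|\,\|L'-L\|.$$

Hence $\|L_t'-L_t\|\le\|\bar x\|$ for all $t$. Centring the target only decreases $\mu_2$, so we may assume that $\bar x=0$.

For $\theta\in\mathbb R^p$, define

$$\pi_\theta(dx)\propto e^{\langle\theta,x\rangle-\alpha\|x\|^2/2}\,\pi(dx).$$

Let $X\sim\pi$ be independent of $G$. For $s\in[0,1]$, put

$$\theta_s=\sqrt\alpha\,G+\sqrt s\,\alpha X,\qquad\bar\pi_s=\mathbb E[\pi_{\theta_s}].$$

By Bayes' formula, $\pi_{\theta_1}$ is the conditional law of $X$ given $\theta_1$. Thus $\bar\pi_1=\pi$.

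Given $G$, the process (RLD) is the Langevin dynamics for the $\alpha$-strongly log-concave measure $\pi_{\theta_0}$. Synchronous coupling gives $W_2(\nu_t,\bar\pi_0)\le e^{-\alpha t}W_2(\delta_0,\bar\pi_0)$. Therefore

$$W_2(\nu_t,\pi)\le e^{-\alpha t}\sqrt{\mu_2}+2W_2(\bar\pi_0,\bar\pi_1). \tag{14}$$

We bound the last term by the length of the curve $(\bar\pi_s)$, using the following standard fact. Let $(\rho_s)_{s\in[0,1]}$ be a weakly continuous curve of probability measures with finite second moments. Suppose that for every $\phi\in C_c^\infty$, the map $s\mapsto\int\phi\,d\rho_s$ is $C^1$ on $(0,1)$ and

$$\Big|\frac d{ds}\int\phi\,d\rho_s\Big|\le\ell\,\|\nabla\phi\|_{L^2(\rho_s)}. \tag{15}$$

Then $W_2(\rho_0,\rho_s)\le\ell$ for all $s$. Indeed, the Riesz representation theorem provides a velocity field of kinetic energy at most $\ell^2$, and Theorem 8.3.1 of Ambrosio, Gigli and Savaré (2008) applies.

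### C.2 A Stein kernel

Put $\Lambda=\Psi\sigma^2$ and $Q=\sqrt{\Lambda\mu_2}$. By (KLS), the Poincaré constant of $\pi$ is at most $\Lambda$.

**Lemma 3.** *There is a matrix field $S$ such that $\mathbb E\|S(X)\|^2\le Q^2$ and*

$$\mathbb E\langle X,V(X)\rangle=\mathbb E\langle S(X),\nabla V(X)\rangle$$

*for every Lipschitz map $V:\mathbb R^p\to\mathbb R^p$. For each $r\ge0$, it splits as $S=S_1+S_2$ with $\|S_1\|_{\rm op}\le r$ almost everywhere and $\mathbb E\|S_2(X)\|^2\le e^{-2r/\Lambda}Q^2$.*

*Proof.* Let $P_v=e^{v\mathcal L}$ be the Langevin semigroup of $\pi$, acting coordinatewise on the identity map. Since $\pi$ is centred, we can set

$$S=\nabla(-\mathcal L)^{-1}\mathrm{id},\qquad S_1=\nabla\int_0^rP_v\,\mathrm{id}\,dv,\qquad S_2=\nabla(-\mathcal L)^{-1}P_r\,\mathrm{id}.$$

The stated identity is the integration by parts formula for $\mathcal L$. By synchronous coupling and convexity of $f$, each $P_v\,\mathrm{id}$ is $1$-Lipschitz, so $\|S_1\|_{\rm op}\le r$. The spectral theorem gives

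$$\mathbb E\|S_2(X)\|^2=\sum_i\big\langle P_rx_i,(-\mathcal L)^{-1}P_rx_i\big\rangle_{L^2(\pi)}\le\Lambda e^{-2r/\Lambda}\mu_2.$$

The case $r=0$ is the bound on $S$. ∎

Write $S=S(X)$. Apply Lemma 3 in the variable $X$, then Gaussian integration by parts in the variable $G$. For every Lipschitz $V$,

$$\mathbb E\langle X,V(\theta_s)\rangle=\sqrt s\,\alpha\,\mathbb E\langle S,\nabla V(\theta_s)\rangle=\sqrt{s\alpha}\;\mathbb E\langle SG,V(\theta_s)\rangle. \tag{16}$$

In particular, if $\phi$ is smooth with bounded first and second derivatives, then

$$\frac d{ds}\mathbb E\phi(\theta_s)=\frac{\alpha^2}2\,\mathbb E\langle S,\nabla^2\phi(\theta_s)\rangle=\frac{\alpha^{3/2}}2\,\mathbb E\langle SG,\nabla\phi(\theta_s)\rangle. \tag{17}$$

Since $\mathbb E\|SG\|^2\le Q^2$, the criterion (15) gives

$$W_2\big(\mathrm{Law}(\theta_0),\mathrm{Law}(\theta_s)\big)\le\tfrac12\alpha^{3/2}Q\qquad\text{for all }s\in[0,1]. \tag{18}$$

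### C.3 The covariance of the tilted measures

Let $b(\theta)$, $\Sigma(\theta)$ and $\kappa(\theta)$ be the mean, the covariance and the third central moment tensor of $\pi_\theta$. Then $\nabla b=\Sigma$ and $\nabla\Sigma=\kappa$. Strong log-concavity shows that $\pi_\theta$ has Poincaré constant at most $1/\alpha$. In particular, $\Sigma\preceq I_p/\alpha$.

**Lemma 4.** *For all $s\in[0,1]$, we have $\big(\mathbb E\|\Sigma(\theta_s)\|^2\big)^{1/2}\le7Q$.*

*Proof.* We begin with two pointwise bounds on $\kappa$. Let $Y$ be a sample from $\pi_\theta$ minus its mean. For a vector $v$ and a symmetric matrix $J$, the Cauchy–Schwarz and Poincaré inequalities give

$$\mathbb E\big[\langle v,Y\rangle\,Y^\top JY\big]\le\frac2{\sqrt\alpha}\,(v^\top\Sigma v)^{1/2}\,\big(\operatorname{tr}J\Sigma J\big)^{1/2}. \tag{19}$$

Taking $J=\mathbb E[\langle v,Y\rangle YY^\top]$ gives $\|J\|\le2\alpha^{-3/2}\|v\|$. Thus $\theta\mapsto\Sigma(\theta)$ is $2\alpha^{-3/2}$-Lipschitz.

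Next, work in an eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Take $v=e_i$ and $J=(\kappa_{ijk}\mathbf 1_{j,k\ge i})_{j,k}$. Then $\operatorname{tr}J\Sigma J\le\lambda_i\|J\|^2$, so (19) gives $\sum_{j,k\ge i}\kappa_{ijk}^2\le4\lambda_i^2/\alpha$. Every triple has its smallest index in one of three positions. By symmetry of $\kappa$,

$$\|\kappa\|^2\le\frac{12}\alpha\|\Sigma\|^2. \tag{20}$$

We now bound the mean. Since $b(\theta_1)=\mathbb E[X\mid\theta_1]$, equation (16) gives

$$\mathbb E\|b(\theta_1)\|^2=\mathbb E\langle X,b(\theta_1)\rangle=\sqrt\alpha\,\mathbb E\langle SG,b(\theta_1)\rangle.$$

Hence $\|b(\theta_1)\|_{L^2}\le\sqrt\alpha\,Q$. The map $b$ is $(1/\alpha)$-Lipschitz, so (18) implies

$$\|b(\theta_0)\|_{L^2}\le\tfrac32\sqrt\alpha\,Q. \tag{21}$$

Expand $b(\sqrt\alpha\,G)$ in Hermite polynomials, and let $q_k$ be the squared $L^2$ norm of its component of degree $k$. Then

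$$\sum_kkq_k=\alpha\,\mathbb E\|\Sigma(\theta_0)\|^2,\qquad\sum_kk(k-1)q_k=\alpha^2\,\mathbb E\|\kappa(\theta_0)\|^2.$$

Both sums are finite. By (20), $\sum k^2q_k\le13\sum kq_k$. The Cauchy–Schwarz inequality $(\sum kq_k)^2\le\sum q_k\sum k^2q_k$ then gives $\sum kq_k\le13\sum q_k$. Together with (21), this shows that

$$\|\Sigma(\theta_0)\|_{L^2}\le\tfrac32\sqrt{13}\,Q\le6Q.$$

By (18) and the Lipschitz bound on $\Sigma$, passing from $\theta_0$ to $\theta_s$ adds at most $Q$. ∎

### C.4 End of the proof

Fix $\phi\in C_c^\infty$, and let $\hat\phi(\theta)=\int\phi\,d\pi_\theta$. This function has bounded first and second derivatives. For any matrix $J$,

$$\langle J,\nabla^2\hat\phi(\theta)\rangle=\operatorname{Cov}_{\pi_\theta}\big(\phi,\;Y^\top JY\big),\qquad Y=x-b(\theta).$$

We have $\operatorname{Var}_{\pi_\theta}(\phi)\le\alpha^{-1}\int\|\nabla\phi\|^2d\pi_\theta$. Applying (KLS) to the isotropic vector $\Sigma^{-1/2}Y$ gives

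$$\operatorname{Var}_{\pi_\theta}(Y^\top JY)\le4\Psi\,\|\Sigma^{1/2}J\Sigma^{1/2}\|^2.$$

Use (17) with $\hat\phi$, and apply these inequalities with $\theta=\theta_s$ and $J=S$ for each fixed value of $(X,G)$. The Cauchy–Schwarz inequality yields

$$\Big|\frac d{ds}\int\phi\,d\bar\pi_s\Big|\le\sqrt\Psi\,\alpha^{3/2}\,\big\|\Sigma(\theta_s)^{1/2}S\,\Sigma(\theta_s)^{1/2}\big\|_{L^2}\;\|\nabla\phi\|_{L^2(\bar\pi_s)}. \tag{22}$$

Split $S$ as in Lemma 3, with $r=\Lambda\log(1/(\alpha\sigma^2))\ge0$. Pointwise,

$$\|\Sigma^{1/2}S\Sigma^{1/2}\|\le\|S_1\|_{\rm op}\|\Sigma\|+\|\Sigma\|_{\rm op}\|S_2\|\le r\|\Sigma\|+\alpha^{-1}\|S_2\|.$$

By Lemmas 3 and 4, the $L^2$ norm of the right side is at most

$$7rQ+\sigma^2Q\le7\Lambda Q\log\frac e{\alpha\sigma^2}.$$

Combining this with (22) and (15), we conclude that

$$W_2(\bar\pi_0,\pi)\le7\Psi^2\sqrt{\mu_2}\,(\alpha\sigma^2)^{3/2}\log\frac e{\alpha\sigma^2}.$$

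Inequality (14) now gives (2).

For (3), put $x=t/\sigma^2\ge e$. The stated choice of $\alpha$ satisfies $\alpha\sigma^2=\frac32x^{-1}\log x\le1$ and $e^{-\alpha t}=x^{-3/2}$. It also satisfies $\log(e/(\alpha\sigma^2))\le2\log x$. Substituting into (2) proves (3). ∎

## D Proof of Proposition 2

Let $w=W_2(\nu_T,\pi)$. By (3), $w^2\le Cp\,T^{-3}\log^5T$.

For a convex potential, the Langevin semigroup satisfies $\mathrm{KL}(\nu P_s\,\|\,\pi)\le W_2^2(\nu,\pi)/(4s)$ (Bobkov, Gentil and Ledoux, 2001). The density $\psi=d\nu_{2T}/d\pi$ therefore satisfies $\int\psi\log\psi\,d\pi\le w^2/(4T)$.

We finish by truncating this density, as in Salez (2024). Put $a=T/\Psi$, $\psi_1=\psi\,\mathbf 1_{\{\psi\le e^a\}}$ and $\eta=1-\int\psi_1\,d\pi$. Since $x\log x\ge-1$, Markov's inequality gives

$$\eta\le\frac1a\Big(1+\frac{w^2}{4T}\Big).$$

Moreover $\int\psi_1^2\,d\pi\le e^a$, and the spectral gap is at least $1/\Psi$ by (KLS). Hence $\|P_T\psi_1-(1-\eta)\|_{L^2(\pi)}\le e^{-a/2}$, and

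$$\mathrm{TV}(\nu_{3T},\pi)\le\eta+\tfrac12e^{-a/2}\le\frac{2\Psi}T+\frac{\Psi w^2}{4T^2}.$$

This is the first claim. Taking $T=Cp^{1/5}\log p$ with $C$ large gives the upper bound on $t_p^*$. Theorem 1 with $T=cp^{1/5}$ gives the lower bound. ∎
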